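# Nonparametric homogeneity tests: when the larger sample and the smoother density matter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two independent samples of sizes $n\ge m$ are drawn from densities $f$ and $g$ on $\mathbb R^d$. The hypothesis $f=g$ is tested against alternatives separated in $L_p$, with $f$ and $g$ in balls of $B^{s_f}_{p\infty}$ and $B^{s_g}_{p\infty}$. The rates of Butucea and Tribouley, for $p=2$ and $p=\infty$, involve only $m$ and $s_f\wedge s_g$. For $s_f\ge s_g$, we find the minimax rate, up to constants, for every $1<p\le\infty$, with no further condition on the supports or the boundedness of the densities. It can depend on all of $n,m,s_f,s_g$, and on the fractional part of $p$. For $s_f<s_g$, we find the minimax rate for $p=2$ (with bounded densities) and for $p=\infty$. These two rates are strictly faster than those of Butucea and Tribouley as soon as $n/m\to\infty$.

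**Keywords** Homogeneity test, Minimax rates, Unequal sample sizes, Besov classes, Unbounded support.

## 1 Introduction

We observe two independent i.i.d. samples in $\mathbb R^d$: $X_1,\dots,X_n$ with density $f$, and $Y_1,\dots,Y_m$ with density $g$. They are named so that $n\ge m$. The hypotheses are

$$H_0: f=g,\qquad H_1:(f,g)\in\Lambda_{n,m}(C)=\mathcal R(p)\cap\{\|f-g\|_p\ge C r_{n,m}\}.\tag{1}$$

The class $\mathcal R(p)$ gives $f$ and $g$ the smoothnesses $s_f$ and $s_g$, measured in $L_p$. We look for the smallest sequence $r_{n,m}$ at which the hypotheses can be told apart.

The one-sample theory goes back to Ingster [15]. For two samples and $d=1$, Butucea and Tribouley [5] obtained, with $s=s_f\wedge s_g$, the rates

$$m^{-2s/(4s+1)}\ \ (p=2,\text{ bounded densities}),\qquad (\log m/m)^{s/(2s+1)}\ \ (p=\infty,\text{ compact supports}).\tag{2}$$

The quadratic rate has since been reached in any dimension and by kernel and permutation tests [1, 12, 17, 19, 20]. See Kim [16] for a recent treatment of $L_1$ separation on the cube. In these works the rate is governed by one smoothness index and one sample size.

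On unbounded domains, Chhor and Carpentier [8] found local rates for the one-sample problem over Hölder classes, for $1\le p\le2$. For discrete laws, Waggoner [22] found an elbow at $p=4/3$ in uniformity testing. Also for discrete laws, a second sample of larger size is known to help in $\ell_1$ [3, 11]. We know of no earlier minimax result for (1) on $\mathbb R^d$ when $1<p<\infty$ and $p\ne2$.

This paper improves on (2) in two ways.

First, let $s_f<s_g$. We give tests that are strictly faster than (2) when $n/m\to\infty$, and we prove that they are optimal. For $p=2$ and bounded densities the minimax rate is

$$m^{-2s_g/(4s_g+d)}\vee(nm)^{-s_f/(4s_f+d)}.$$

Thus the optimality statement of [5] fails in this case. Its proof assumes both $n\ge m$ and $s_f\ge s_g$, and renaming the samples secures only one of these.

Second, for $s_f\ge s_g$, we solve (1) for all $1<p\le\infty$ and all $d$, without the side conditions in (2). New regimes appear for $p<2$ and, at low smoothness, for non-integer $p>2$. Upper and lower bounds match up to constants, including on the boundaries between regimes.

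Several ingredients are borrowed.

- Conditioning on a pooled Poisson sample comes from [12], and binning smooth densities from [15, 1].
- Part of a sample is used to damp heavy cells in [11].
- The bulk–tail split and the exponent $2p/(4-p)$ appear, for a known null, in [7, 8].
- Statistics of two integer orders are combined in [9], and learned witness functions are studied in [18].
- Our priors build on those of [15] and on the heavy–light constructions of [2, 21, 6, 3].

The main new steps are Lemma 3, which bounds the part of a smooth density that the larger sample cannot locate, and the matching priors of Sections 6.2 and 6.3.

Section 2 describes the tests. Section 3 states the results, and Section 4 comments on them. Upper bounds are proved in Section 5 and lower bounds in Section 6. The Appendix proves three lemmas.

## 2 Test procedures

Draw independent Poisson variables $N_0,N_1,N_2$ with means $n/4,m/4,m/4$. Accept $H_0$ if $N_0+N_1>n$ or $N_2>m$; the probability of this event tends to $0$. Otherwise the first $N_0$ of the $X$'s form the **pilot sample** $\Xi$. The next $N_1$ of the $X$'s and the first $N_2$ of the $Y$'s form the **pooled sample** $(Z_k)$, with labels $\varepsilon_k=1$ and $\varepsilon_k=-1$ respectively.

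When defining and analysing the tests we write $n,m$ for $n/4,m/4$, which changes the rates by constant factors only. We thus have three independent Poisson processes with intensities $nf$, $mf$ and $mg$.

A *dyadic volume* is a number $2^{jd}$, $j\in\mathbb Z$. The tuning parameters are dyadic volumes $v\le V_0$, a number $\tau>0$ and a critical value $c\ge1$. The dyadic cubes of volume $v$ are called *cells* and are denoted by $i$. Let $T_i$ be the number of pooled points in $i$, and put

$$\hat f_i=\max_Q\frac{v}{|Q|}\,\frac{\Xi(Q)}n ,\tag{3}$$

where $Q$ runs over the dyadic cubes containing $i$ with $|Q|\le V_0$.

For even $\ell$ and $T_i\ge\ell$, let $U_i^{(\ell)}$ be $T_i^{\ell/2}$ times the average of $\prod_{k\in S}\varepsilon_k$ over all sets $S$ of $\ell$ pooled points in $i$. Take weights $w_i\ge0$ that depend only on $\Xi$ and $T_i$ and vanish when $T_i<\ell$. The test $\Phi(\ell,w)$ rejects when

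$$\sum_i w_iU_i^{(\ell)}>c\,\|w\|_2 .$$

Put $q=\lceil p\rceil$ for finite $p$. Our procedure rejects when one of the following tests does.

- **For $1<p<2$:** $\Phi(2,w)$ with $w_i=(\hat f_i+\tau)^{\varrho/2-1}(T_i-1)_+$, for $\varrho\in\{1,\,2p/(4-p)\}$.
- **For $p=2$:** $\Phi(2,w)$ with $w_i=(T_i-1)_+$.
- **For $2<p<\infty$:** $\Phi(2,w)$ and $\Phi(2q,w)$ with $w_i=T_i^{p/2}1\{T_i\ge2q\}$, and also $\Phi(2,w)$ with $w_i=(m\hat f_i+\tau)^{(p-k)/2}1\{T_i=k\}$, for $k\in\{\lfloor p\rfloor,q\}$.
- **For $p=\infty$:** the test that rejects if $|\sum_{Z_k\in i}\varepsilon_k|>(2T_i\log(cT))^{1/2}$ for some occupied cell, where $T=\sum_iT_i$.

When $s_f<s_g$ and $p\in\{2,\infty\}$, we add a **witness test**. Fix an integer $D>s_f\vee s_g$. Let $\Pi_V$ be the orthogonal projection onto the functions that are polynomials of degree less than $D$ on each dyadic cube of volume $V$. Take a dyadic volume $v'\le v$, and let $J$ be the constant of Lemma 1. Let $\mathcal P=\Pi_{v'}-\Pi_{Jv}$, with kernel $\mathcal P(x,y)$, and set

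$$\hat\psi=\frac1n\sum_{x\in\Xi}\mathcal P(x,\cdot).$$

For $p=2$ take $\psi=\hat\psi$. For $p=\infty$ take $\psi=\mathcal P(\hat x,\cdot)$, where $|\hat\psi(\hat x)|\ge\|\hat\psi\|_\infty/2$. The witness test rejects when

$$\Big|\sum_k\varepsilon_k\psi(Z_k)\Big|>c\Big(\sum_k\psi(Z_k)^2\Big)^{1/2}.$$

## 3 Theoretical results

### 3.1 Definition of the optimality criterion

The risk of a possibly randomized test $\Phi$ is

$$\sup_hP_{h,h}(\Phi=1)+\sup_{(f,g)\in\Lambda_{n,m}(C)}P_{f,g}(\Phi=0),$$

where $h$ ranges over all densities. Fix $0<\gamma<1$. Limits are taken as $m\to\infty$, uniformly in $n\ge m$.

A test **achieves** the rate $r_{n,m}$ if, for some $C$, the upper limit of its risk is at most $\gamma$. The rate is **minimax** if in addition, for some $C>0$, the lower limit of the smallest possible risk is at least $\gamma$.

### 3.2 Assumptions

With $\nabla_y^D$ the difference of order $D$ and step $y$, let

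$$\|h\|_{s,p}=\|h\|_p+\sup_{y\neq0}|y|^{-s}\|\nabla_y^Dh\|_p$$

be the norm of $B^s_{p\infty}(\mathbb R^d)$. For $s_f,s_g,R>0$, the class $\mathcal R(p)$ consists of the pairs of densities with $\|f\|_{s_f,p}\le R$ and $\|g\|_{s_g,p}\le R$. In problem III below, and only there, we add the condition $f,g\le R$.

We write

$$a=s_f/d,\qquad b=s_g/d,\qquad\theta=1-1/p,\qquad v_n=n^{-\theta/(a+\theta)},$$

and, for finite $p$,

$$t=q-p,\qquad \bar t=t\vee\frac a{a+\theta},\qquad\kappa=(t-ap)_+ .$$

For $p<2$, let $\mathcal L=\log\big(e+v_n(m^2n^t)^{\theta/(2b+\theta)}\big)$ if $ap=t$, and $\mathcal L=1$ otherwise. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $n,m,f,g$.

### 3.3 Main results

In each problem, the rate $r=r_{n,m}$ is the **largest** entry in the corresponding row of Table 1.

| Problem | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| I. $1<p<2$, $s_f\ge s_g$ | $m^{-\frac{2b}{4b+1}}$ | $m^{-\frac{2\theta b}{b+\theta}}$ | $\left(\dfrac{\mathcal L}{m^2n^{\bar t}}\right)^{\frac{\theta b}{2b+\theta(1+\kappa)}}$ |
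| II. $2\le p<\infty$, $s_f\ge s_g$ | $m^{-\frac b{2b+\theta}}$ | $m^{-\frac{b(2p-t(q-1))}{2p(b+\theta)-t(q-2)}}$ | $\left(m^pn^{t(1-t)}\right)^{-\frac b{p(2b+\theta)+\kappa(1-t)}}$ |
| III. $p=2$, $s_f<s_g$, $f,g\le R$ | $m^{-\frac{2b}{4b+1}}$ | $(nm)^{-\frac a{4a+1}}$ | |
| IV. $p=\infty$, any $s_f,s_g$ | $\left(\frac{\log m}m\right)^{\frac b{2b+1}}$ | $\left(\frac{\log n}n\right)^{\frac a{2a+1}}$ | $m^{-\frac a{2a+1}}$ |

Table 1: Minimax rates and restrictions

Let $v$, $v'$ and $V_0$ be the largest dyadic volumes not exceeding $r^{1/b}$, $r^{1/a}$ and $v\vee v_n$ respectively. For $p<2$, take $\tau=m^2v^{2+2b/\theta}$. For $2<p<\infty$, take

$$\tau=N/\Gamma_{q-1},\qquad\text{where }\ \Gamma_k=m^kv^{k-1},\quad N=1+\Gamma_q(1+n^{-t}v^{-\kappa}).\tag{4}$$

**Theorem 1** *In each of problems I–IV, the procedure of Section 2, with these parameters and a large enough constant $c$, achieves the rate $r$.*

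**Theorem 2** *In each of problems I–IV, $r$ is the minimax rate. The lower bound remains true if the null is restricted to $\|h\|_{s_f\wedge s_g,p}\le R$.*

Comparing rows III and IV with (2) gives the following.

**Corollary 1** *Let $d=1$, $s_f<s_g$ and $n/m\to\infty$. In the quadratic problem with bounded densities, and in the supremum problem, the ratio of the minimax rate to the rate (2) tends to $0$.*

For finite $p$, the smoothness indices need not be known.

**Theorem 3** *Fix $1<p<\infty$, $d$ and $D$. There is one test that achieves the rate $r\,(\log\log m)^q$ in problems I–III, for every $R$ and all $s_f,s_g<D$ allowed there.*

## 4 Discussion

Take $d=1$, $p=2$, $s_f=1$, $s_g=2$ and $n=m^2$. Then (2) gives $m^{-2/5}$, while the minimax rate is $m^{-4/9}$. Any difference at fine scales must come from $f$. The large sample learns its direction, and the small sample has only to check that direction.

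Now take $d=1$, $p=4/3$ and $s_f=s_g=1$. The rate is

$$m^{-2/5}\vee m^{-2/9}n^{-4/45}.$$

It equals $m^{-14/45}$ for equal sample sizes, and it reaches the classical $m^{-2/5}$ only when $n\gtrsim m^2$. The two densities may share many bumps of mass $1/n$. These cannot be reliably located, and they produce close pairs of observations that hide those caused by $f-g$.

In problem II the rate is $r_1$ when $p$ is an integer or $b\ge1/(2p)$. It is polynomially slower, for every $n$, when $2b<1/p-1/q$. Tail effects and a special role for integer $p$ are also known in estimation [13, 14].

We do not treat $s_f<s_g$ for $p\notin\{2,\infty\}$, nor unbounded densities in problem III. We do not claim that the power of $\log\log m$ in Theorem 3 is optimal. For $p=2$ and $s_f=s_g$, a smaller power is obtained in [5].

## 5 Proof of the upper bounds

Fix a small $\eta>0$. A statement holds *with high probability* (w.h.p.) if it fails with probability at most $\eta+o(1)$. We use a bounded number of such statements, so it suffices to take $\eta$ to be a small multiple of $\gamma$.

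Let $c\ge c_0$ and $\|f-g\|_p\ge Acr$, where $c_0$ and $A$ are large constants. We show that the procedure rejects w.h.p. Hidden constants may depend on $\eta$, but not on $A$ or $c$.

Write $f_i=\int_if$, $g_i=\int_ig$, and

$$\Delta_i=f_i-g_i,\quad\lambda_i=m(f_i+g_i),\quad\mu_i=m|\Delta_i|,\quad\delta_i=\mu_i/\lambda_i,\quad B=v^{b+\theta}.$$

Cells with $\lambda_i=0$ are ignored. The $T_i$ are independent Poisson variables with means $\lambda_i$. We put $\mathsf p_k(x)=e^{-x}x^k/k!$.

### 5.1 Bias bounds

Let $E_v$ denote averaging over cells.

**Lemma 1** *There are constants $C_0\ge1$ and $J\ge 1$, with $J$ a dyadic volume, such that for $s<D$ and every dyadic cube $Q$ of volume $V$,*

$$\|h-\Pi_Vh\|_p\lesssim V^{s/d}\|h\|_{s,p},\qquad\sup_Q|\Pi_Vh|\le \frac{C_0}V\int_Q|h|,$$

$$\|h\|_p\le2\|E_vh\|_p+3\|h-\Pi_{Jv}h\|_p .$$

We have $\|\Delta\|_p=v^\theta\|E_v(f-g)\|_p$. When $s_f\ge s_g$, the lemma therefore gives

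$$\|\Delta\|_p\gtrsim AcB.\tag{5}$$

When $s_f<s_g$, it gives $\|\mathcal Pg\|_p\lesssim r$, and it shows that either (5) holds or

$$\|\mathcal Pf\|_p\gtrsim Acr.\tag{6}$$

### 5.2 Conditional error bounds

**Lemma 2** *Let $M=\sum_iw_i(T_i\delta_i^2)^{\ell/2}$, and condition on $\Xi$ and $(T_i)$. Under $H_0$, the test $\Phi(\ell,w)$ rejects with probability at most $C\exp(-c^{2/\ell}/C)$. If $M>2c\|w\|_2$, it accepts with probability at most $Cc^{-2/\ell}$. Here $C$ depends only on $\ell$.*

Under $H_0$ the labels are independent fair signs, given $\Xi$ and the pooled points. By Hoeffding's inequality, the witness test has level at most $2e^{-c^2/2}$, and the cell-wise test for $p=\infty$ has level at most $2/c$. Together with Lemma 2, this controls the error of the first type for every density $h$.

Next consider weights $w_i=\omega_i(T_i-1)_+$, with $\omega$ bounded and depending only on $\Xi$. Put $S=\sum\omega_i\mu_i^2$ and $\sigma^2=\sum\omega_i^2\lambda_i^2$. Given $\Xi$, we have $E\|w\|_2^2\le\sigma^2$, $EM=S$ and

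$$\operatorname{Var}M=\sum_i\omega_i^2\delta_i^4(2\lambda_i^2+4\lambda_i^3)\le2\sigma^2+4\sigma S.$$

Since $\lambda_i\le2mf_i+\mu_i$, we also have $\sigma\le2m(\sum\omega_i^2f_i^2)^{1/2}+(S\|\omega\|_\infty)^{1/2}$. By the inequalities of Markov and Chebyshev, $\Phi(2,w)$ rejects w.h.p. if, for a large constant $C$,

$$S\ge Cc^2\Big[m\Big(\sum_i\omega_i^2f_i^2\Big)^{1/2}+\|\omega\|_\infty\Big].\tag{7}$$

For $p=2$ we have $\omega_i=1$, $\sum f_i^2\lesssim v$ and $m^2B^2\gtrsim m\sqrt v\gtrsim1$. So (5) implies (7). This settles problem II for $p=2$, and problem III under (5).

### 5.3 The pilot estimator

Let $p$ be finite and not an integer. Define $f_i^*$ as in (3), with $\int_Qf$ in place of $\Xi(Q)/n$. Let $\mathcal V$ be the set of dyadic volumes in $[v,V_0]$, and set

$$W(v)=\begin{cases}n^{-t}v_n^{ap-t}&\text{if }ap>t,\\ n^{-t}\log(e+v_n/v)&\text{if }ap=t,\\ n^{-t}v^{ap-t}&\text{if }ap<t.\end{cases}$$

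This function is nonincreasing. Since $v_n^a=(nv_n)^{-\theta}$, we have $W(v_n)\asymp(nv_n)^{1-q}$, and

$$W(v)\asymp\sum_{V\in\mathcal V}n^{-t}V^{ap-t}\ \text{ if }v\le v_n,\qquad W(v)\gtrsim(nV_0)^{1-q}\ \text{ always}.\tag{8}$$

**Lemma 3** *Let $f$ be a density with $\|f\|_{s_f,p}\le R$, and let $c_1=1/(4C_0)$.*

*(a) For $0<\alpha<1$, $E\hat f_i^{\,\alpha}\le(f_i^*)^\alpha/(1-\alpha)$.*

*(b) $\sum_if_i^q\,P(\hat f_i<c_1f_i)\lesssim v^{q-1}W(v)$.*

*(c) $\sum_i(f_i^*)^p\lesssim v^{p-1}$. If $p<2$ and $\tau\gtrsim vW(v)$, then $\sum_if_i^*1\{f_i^*>\tau\}\lesssim1$.*

### 5.4 Proof of Theorem 1 - Problem I

Put $u=v^{1+b/\theta}$, so that $B=u^\theta$ and $\tau=m^2u^2$. The three inequalities $r\ge r_1,r_2,r_3$ give, in this order,

$$m^{-1/2}v^{\theta-1/4}\lesssim B,\qquad m^2u\gtrsim1,\qquad vW(v)\lesssim m^2u^2.\tag{9}$$

For the last one, note that $x=r_3^{1/b}$ satisfies $W(x)\asymp m^2x^{1+2b/\theta}$, and use monotonicity.

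For each of the two values of $\varrho$, which lie in $(0,p]$, put

$$\alpha=1-\varrho/2,\qquad G_\varrho=\tau^{\varrho-1}+v^{\varrho-1},\qquad S_\varrho=\sum_i\Delta_i^2(f_i^*+\tau)^{-\alpha}.$$

**Step 1.** We show that the test with $\omega_i=(\hat f_i+\tau)^{-\alpha}$ rejects w.h.p. if, for a large constant $C$,

$$S_\varrho\ge Cc^2G_\varrho^{1/2}/m.\tag{10}$$

By Lemma 3(b) and (9),

$$E\sum_i\omega_i^2f_i^2\lesssim\sum_if_i^2(f_i+\tau)^{\varrho-2}+\tau^{\varrho-2}vW(v)\lesssim G_\varrho .$$

Indeed, the middle sum is at most $\tau^{\varrho-1}$ if $\varrho\le1$, and at most $\sum f_i^\varrho\lesssim v^{\varrho-1}$ if $\varrho\ge1$. Also $m\sqrt\tau\gtrsim1$, so $\|\omega\|_\infty\le\tau^{-\alpha}\lesssim mG_\varrho^{1/2}$.

By the Cauchy–Schwarz inequality,

$$S_\varrho^2\le\Big(\sum_i\omega_i\Delta_i^2\Big)\sum_i\Delta_i^2(f_i^*+\tau)^{-2\alpha}(\hat f_i+\tau)^\alpha .$$

The last sum has expectation $\lesssim S_\varrho$ by Lemma 3(a). Hence $S\gtrsim m^2S_\varrho$ w.h.p., and (10) implies (7) w.h.p.

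**Step 2.** Suppose that (10) fails for both values of $\varrho$. Let $I=\{i:f_i^*>\tau\}$. The value $\varrho=1$ gives

$$\sum_{i\notin I}\Delta_i^2\le(2\tau)^{1/2}S_1\lesssim c^2u.$$

Interpolating with $\|\Delta\|_1\le2$, we get $\|\Delta1_{I^c}\|_p\lesssim(c^2u)^\theta\le cB$.

Now take $\varrho=2p/(4-p)$. Lemma 3(c) gives $\sum_I(f_i^*)^\varrho\lesssim G_\varrho$, directly if $\varrho\le1$ and by interpolation otherwise. By Hölder's inequality,

$$\|\Delta1_I\|_p^2\lesssim S_\varrho\,G_\varrho^{2/p-1}\lesssim \frac{c^2}mG_\varrho^{1/\varrho}\asymp \frac{c^2}m\big(\tau^{2\theta-1/2}+v^{2\theta-1/2}\big).$$

We have $\tau^{2\theta-1/2}/m=B^2(m^2u)^{2\theta-1}$ and $\theta<1/2$. So by (9) the right side is $\lesssim c^2B^2$. Thus $\|\Delta\|_p\lesssim cB$, which contradicts (5) for large $A$. ∎

### 5.5 Proof of Theorem 1 - Problem II

It remains to treat $p>2$. Put $\Theta=(mB)^p$. By Jensen's inequality, $\sum\lambda_i^k\lesssim\Gamma_k$ for $1\le k\le p$. The inequalities $r\ge r_1,r_2,r_3$ are respectively equivalent, up to constants, to

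$$\Theta^2\gtrsim\Gamma_p,\qquad\Theta^2\gtrsim\Gamma_{q-1}^t,\qquad\Theta^2\gtrsim\Gamma_p(n^{-t}v^{-\kappa})^{1-t}.$$

Since $\Gamma_p=\Gamma_{q-1}^t\Gamma_q^{1-t}=\Theta v^{-bp}$, it follows that $\Theta\to\infty$ and

$$\Theta^2\asymp\Gamma_{q-1}^tN^{1-t}=\tau^{1-t}\Gamma_{q-1}=\tau^{-t}N.\tag{11}$$

By (5), $\sum\mu_i^p\gtrsim(Ac)^p\Theta$. At least half of this sum comes from one of the two following groups of cells.

**Cells with $\lambda_i\ge1$.** Let $S$ be the sum of $\mu_i^p$ over these cells, and let $F(T)=T^p1\{T\ge2q\}$. Then $EF(T_i)\lesssim\lambda_i^p$ for all cells, and $EF(T_i)\gtrsim\lambda_i^p$ if $\lambda_i\ge1$. For $\lambda_i\ge1$, the Poincaré inequality for the Poisson law gives

$$\operatorname{Var}F(T_i)\le\lambda_iE\big(F(T_i+1)-F(T_i)\big)^2\lesssim\lambda_i^{2p-1}.$$

So $\sum_{\lambda_i\ge1}\delta_i^pF(T_i)$ has mean $\gtrsim S$ and variance $\lesssim S^{2-1/p}$. It is therefore $\gtrsim S$ w.h.p.

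With $w_i=F(T_i)^{1/2}$ we have $\|w\|_2\lesssim\Gamma_p^{1/2}\lesssim\Theta$ w.h.p. Since $z^p\le z^2+z^{2q}$ for $z\ge0$, the values of $M$ for $\ell=2$ and $\ell=2q$ add up to at least $\sum\delta_i^pF(T_i)$. One of them exceeds $2c\|w\|_2$, and Lemma 2 applies.

**Cells with $\lambda_i<1$.** For $k\in\{\lfloor p\rfloor,q\}$, put $x_i=(m\hat f_i+\tau)^{1/2}$ and

$$S_k=\sum_ix_i^{p-k}\delta_i^2\,\mathsf p_k(\lambda_i),\qquad\sigma_k^2=\sum_ix_i^{2(p-k)}\mathsf p_k(\lambda_i).$$

Given $\Xi$, the test of index $k$ has $EM=kS_k$, $\operatorname{Var}M\le k^2\sigma_k^2$ and $E\|w\|_2^2=\sigma_k^2$. It rejects w.h.p. if $S_k\ge Cc\,\sigma_k$.

When $\lambda_i<1$ we have $\delta_i^2\mathsf p_k(\lambda_i)\gtrsim\mu_i^k$. Moreover $\sum_kx^{p-k}\mu^k\ge\mu^p$ for all $x>0$. Hence $S_k\gtrsim A^2c^2\Theta$ for some $k$. It is now enough to prove that, w.h.p.,

$$\sigma_k^2\lesssim\Theta^2+\Theta S_k\quad\text{for each }k.\tag{12}$$

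If $p$ is an integer, $\sigma_p^2\lesssim\Gamma_p\lesssim\Theta^2$. Otherwise, Lemma 3(a,c), Hölder's inequality and (11) give

$$E\sigma_{q-1}^2\lesssim\sum_i\big((mf_i^*)^{1-t}+\tau^{1-t}\big)\lambda_i^{q-1}\lesssim\Gamma_p+\tau^{1-t}\Gamma_{q-1}\lesssim\Theta^2.$$

In $\sigma_q^2$, the cells with $\delta_i\ge1/2$ contribute at most $4\tau^{-t/2}S_q\lesssim\Theta S_q$. The other cells have $\lambda_i\le4mf_i$. By Lemma 3(b), their contribution has expectation

$$\lesssim\sum_i(mf_i)^p+\tau^{-t}\Gamma_qW(v)\lesssim\Gamma_p+\tau^{-t}N\lesssim\Theta^2.$$

Here we used $W(v)\lesssim1+n^{-t}v^{-\kappa}$, which holds also for $ap=t$ because $\log(1/v)\lesssim\log m$. Markov's inequality gives (12). ∎

### 5.6 Proof of Theorem 1 - Quadratic and supremum problems

Suppose first that (5) holds. The case $p=2$ was treated in Section 5.2. For $p=\infty$, we have $mvr^2\gtrsim\log m$, so some cell satisfies $\mu_i\gtrsim Ac(mv\log m)^{1/2}$. Its label sum has mean $\pm\mu_i$ and variance $\lambda_i\lesssim mv$. Its threshold is $\lesssim(mv\log(cm))^{1/2}$ w.h.p. So the cell-wise test rejects w.h.p.

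Suppose now that (6) holds. Given $\Xi$, the witness statistic has mean $m\int\psi(f-g)$. Its variance equals $E\sum\psi(Z_k)^2\lesssim m\|\psi\|_2^2$, since the densities are bounded. The witness test thus rejects w.h.p. if

$$\Big|\int\psi(f-g)\Big|>Cc\,\|\psi\|_2/\sqrt m.\tag{13}$$

The operator $\mathcal P$ is an orthogonal projection, and $\|\mathcal P(x,\cdot)\|_2^2=\mathcal P(x,x)\lesssim1/v'$.

**Quadratic problem.** Put $z=\|\mathcal Pf\|_2$. The variable $\int\psi(f-g)$ has mean $\langle\mathcal Pf,\mathcal Pf-\mathcal Pg\rangle\ge z^2/2$. Its variance is $n^{-1}\int(\mathcal P(f-g))^2f\lesssim z^2/n$. Since $r\ge m^{-1/2}$, it exceeds $z^2/4$ w.h.p.

Also $E\|\psi\|_2^2\lesssim z^2+1/(nv')$, and $r\ge r_2$ gives $(nmv')^{-1/2}\lesssim r^2$. The right side of (13) is therefore $\lesssim c(zr+r^2)$ w.h.p., and (13) follows from (6).

**Supremum problem.** We claim that $\|\hat\psi-\mathcal Pf\|_\infty\lesssim r$ w.h.p. For $V\in\{v',Jv\}$, write

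$$\Pi_V(x,y)=V^{-1}\sum_{Q,l}e_{Q,l}(x)e_{Q,l}(y),$$

where the $e_{Q,l}$ are uniformly bounded Legendre polynomials restricted to $Q$, with a bounded number of them per cube. It suffices to show that all the differences $n^{-1}\sum_{x\in\Xi}e_{Q,l}(x)-\int e_{Q,l}f$ are $O(rV)$.

At most $n^3$ cubes have $\int_Qf\ge n^{-3}$. For these, Bernstein's inequality and a union bound give the order $(V\log n/n)^{1/2}+\log n/n$. With probability at least $1-1/n$, none of the other cubes contains two pilot points, and their differences are then $O(1/n)$. Since $r^2V\gtrsim\log n/n$, the claim follows.

Hence $|\int\psi(f-g)|=|\mathcal Pf(\hat x)-\mathcal Pg(\hat x)|\gtrsim Acr$. Finally $\|\psi\|_2/\sqrt m\lesssim(mv')^{-1/2}\lesssim r$, because $r\ge r_3$. This proves (13). ∎

### 5.7 Proof of Theorem 3

The proofs above use $\tau$ only up to a constant factor. In problems I–III, the parameters $v,v',V_0,\tau$ lie between two fixed powers of $m$.

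Run the tests of Section 2 (including the witness test if $p=2$) for all admissible dyadic values of these parameters in $[2^{-\log^2m},2^{\log^2m}]$. Reject if any of them rejects. There are $O(\log^8m)$ tests. With $c=C(\log\log m)^q$ and $C$ large, Section 5.2 shows that their levels add up to $o(1)$. For large $m$ the family contains a correctly tuned procedure, and this rejects w.h.p. at separation $Acr$. ∎

## 6 Proof of the lower bounds

We use random intensities, which need not integrate to one. Put $\eta=(1-\gamma)/4$. The next lemma is proved in Section 6.5.

**Lemma 4** *Let $f,g$ be random nonnegative functions supported in a nonrandom bounded set, which may depend on $n,m$. Let $h$ denote one of the two. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of a pair of conditionally independent Poisson processes with intensities $(nf,mg)$ and $(nh,mh)$ respectively. Assume that, for large $m$:*

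*(i) with probability at least $1-\eta$, we have $\|f-g\|_p\gtrsim\rho$ and $\int(f+g)+\|f\|_{s_f,p}+\|g\|_{s_g,p}\lesssim1$ (and $f,g\lesssim1$ in problem III);*

*(ii) the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\eta$.*

*Then the lower bound of Theorem 2 holds with the rate $\rho$.*

Let $\phi$ be a $C^\infty$ density supported in $(0,1)^d$. Let $\chi\ge0$ be $C^\infty$, supported in $[-1,2]^d$ and equal to $\|\phi\|_\infty$ on $[0,1]^d$. For a dyadic cube $Q$, let $\phi_Q$ and $\chi_Q$ be these functions transported to $Q$ and divided by $|Q|$. Then

$$\chi_Q\ge\frac v{|Q|}\sum_{i\subset Q}\phi_i,\qquad\Big\|\sum_i\xi_i\phi_i\Big\|_p=\|\phi\|_p\,v^{-\theta}\|\xi\|_p.\tag{14}$$

A function $h_V=\sum_{|Q|=V}c_Q\chi_Q$ satisfies, by bounded overlap,

$$\|\nabla_y^Dh_V\|_p\lesssim(1\wedge|y|V^{-1/d})^D\,V^{-\theta}\|(c_Q)\|_p.$$

Summing geometric series gives

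$$\Big\|\sum_{V\le1}h_V\Big\|_{s,p}\lesssim\sup_VV^{-s/d-\theta}\,\|(c_Q)_{|Q|=V}\|_p,\tag{15}$$

and the same holds with $\phi$ in place of $\chi$. In particular, if $\|\xi\|_p\asymp v^{s/d+\theta}$, then $\sum\xi_i\phi_i$ has bounded norm $\|\cdot\|_{s,p}$ and has $L_p$ norm of order $v^{s/d}$.

Throughout, $\mathcal C$ is a dyadic cube made of $K\ge1/v$ cells, and $i$ runs over these cells. The background $\chi_{\mathcal C}$ has bounded norms and dominates $K^{-1}\sum\phi_i$.

Suppose that each intensity is a nonnegative combination of the $\phi_i$ plus a nonnegative function that is fixed and common to both hypotheses. The observations can then be generated from the numbers of points produced by each $\phi_i$. So it is enough to check (ii) for these counts.

The squared Hellinger distance $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is subadditive over products, and $\mathsf h$ bounds the total variation distance. Also

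$$\mathsf h^2(P,P')\le\sum\Big(|P-P'|\wedge\frac{(P-P')^2}P\Big),\qquad \mathsf h^2(\mathrm{Poi}(x),\mathrm{Poi}(x'))\le\frac{(x-x')^2}x.\tag{16}$$

Below, $\epsilon>0$ is a small constant, chosen last so that (ii) holds.

### 6.1 Proof of Theorem 2 - The goodness-of-fit terms

Take $h=f=\chi_{\mathcal C}$ and $g=f+\sum\xi_i\phi_i$, with i.i.d. centered $\xi_i\ge-1/K$. The likelihood ratio of the counts has second moment $(Ee^{mK\xi_1\xi_2})^K$.

Let $p\le2$, $K\lesssim m^2$ and $\xi_i=\pm\epsilon K^{-3/4}m^{-1/2}$ with fair signs. The second moment is $\cosh(\epsilon^2K^{-1/2})^K\le e^{\epsilon^4/2}$. Moreover $\|\xi\|_p=\epsilon K^{1/4-\theta}m^{-1/2}$. This is of order $\epsilon v^{b+\theta}$ in two cases:

- $v^b\asymp r_1$ and $K=1/v$, which gives $r_1$ in problems I and III;
- $v^b\asymp r_2$ and $K\asymp m^2$, which gives $r_2$ in problem I.

For $r_1$ in problem II, take $v^b\asymp r_1$, $K=1/v$ and $\xi_i=\epsilon(Km)^{-1/2}(\beta_i-\pi)$. Here the $\beta_i$ are Bernoulli with mean $\pi=K^{-1/2}$. The second moment is at most $(1+\epsilon^4\pi^2)^K\le e^{\epsilon^4}$. With probability tending to one, $\|\xi\|_p\asymp\epsilon m^{-1/2}v^{\theta/2}\asymp\epsilon v^{b+\theta}$.

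### 6.2 Proof of Theorem 2 - Problem I

Only $r_3$ remains. Choose $v$ with $v^b\asymp r_3$ and put $u=v^{1+b/\theta}$, so that

$$m^2u^2\asymp vW(v).\tag{17}$$

If $m^2u$ is bounded by a constant, then $r_3\lesssim r_2$ and Section 6.1 applies. This covers the case $v>v_n$: there $a\ge b$ gives

$$W(v)\lesssim(nv_n)^{-1}=v_n^{a/\theta}\le u/v,$$

and (17) yields $m^2u\lesssim1$. We may therefore assume that $v\le v_n$ and $m^2u\ge A$, for a large constant $A$.

**Step 1.** For $V\in\mathcal V$, put

$$k_V=n^pV^{ap+p-1}=n(V/v_n)^{ap+p-1},\qquad M_V=\frac{k_Vv}{n^2V}\le\frac v{nV}.$$

By (8) and (17), $\sum_VM_V\asymp m^2u^2$. In particular $m^2u^2\lesssim1/n$.

Keep only the volumes with $k_V\ge1$ and $v/(nV)\ge u$. By geometric summation, the others contribute $\lesssim n^{-2}+u\lesssim m^2u^2/A$. From now on sums run over the kept volumes, and still $\sum_VM_V\asymp m^2u^2$.

Take $K\asymp1/u$ with $Ku\le1$. For each dyadic $Q\subset\mathcal C$ of a kept volume $V$, let $\zeta_Q$ be Poisson with mean $\pi_V=k_VV/(Kv)\lesssim1$. Let each $\beta_i$ be Poisson with mean one. All these variables are independent. Set

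$$h=f=\chi_{\mathcal C}+\frac1n\sum_Q\zeta_Q\chi_Q,\qquad g=f+\epsilon u\sum_i(\beta_i-1)\phi_i .$$

The variable $\sum_{|Q|=V}\zeta_Q^p$ has mean and variance $\lesssim k_V$, and $\sum_V1/k_V\lesssim1$. By Chebyshev's inequality, with probability at least $1-\eta/2$ it is $\lesssim k_V$ for all $V$ at once. On this event (15) gives $\|f\|_{s_f,p}\lesssim1$, and $\int f\lesssim1+\sum k_V/n\lesssim1$.

By the law of large numbers, the coefficients of $g-f$ have bounded $\ell_1$ norm, and $\ell_p$ norm of order $\epsilon u^\theta=\epsilon v^{b+\theta}$. Since $s_f\ge s_g$, condition (i) holds with $\rho=r_3$.

**Step 2.** Each of the $\zeta_Q$ copies of $\chi_Q/n$ generates an independent cluster of points in the two samples. By (14), its intensity in the second sample is $\sum_{i\subset Q}x_V\phi_i$ plus a nonnegative remainder, where $x_V=mv/(nV)\ge mu$.

Say that a cluster has *type* $(i,y)$, with $y\ge1$, if it consists of exactly $y$ points, all in the second sample and all from the component $\phi_i$. For a copy of $\chi_Q/n$ with $Q\supset i$, this has probability $e^{-(1+m/n)\int\chi}x_V^y/y!$. By Poisson thinning, the numbers of such clusters of the different types are independent Poisson variables, independent of all other clusters. Their means $\nu_y$ satisfy, for $y\ge2$,

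$$K\nu_y\gtrsim\frac{(mu)^{y-2}}{y!}K\sum_V\pi_Vx_V^2=\frac{(mu)^{y-2}}{y!}\,m^2\sum_VM_V\asymp\frac{m^2(mu)^y}{y!}.$$

Put $\mu=\epsilon mu$, and split off the part $\mu\sum\phi_i$ of the background intensity $m\chi_{\mathcal C}$. Under $\mathbb P_0$, this part adds clusters of type $(i,1)$ with mean number $\mu$. Under $\mathbb P_1$ it is replaced by $\mu\sum\beta_i\phi_i$, which adds independent Poisson numbers of clusters of type $(i,y)$, with means $\mathsf p_y(\mu)$.

Everything else has the same law under both hypotheses. Given its type, a cluster consists of i.i.d. points with density $\phi_i$. So (16) gives

$$\mathsf h^2(\mathbb P_0,\mathbb P_1)\le K\mu^3+K\sum_{y\ge2}\frac{\mathsf p_y(\mu)^2}{\nu_y}\lesssim\epsilon^3m^3u^2+\epsilon^4\sum_{y\ge2}\frac{(mu)^{y-2}}{y!}\lesssim\epsilon^3 .$$

The last step uses $m^2u^2\lesssim1/n\le1/m$. This proves (ii). ∎

### 6.3 Proof of Theorem 2 - Problem II

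By Section 6.1 we may assume $r>r_1$. Then $p$ is not an integer. Take $v$, $N$ and $\tau$ as in (4), so that (11) holds. Put $K=1/v$ and $\lambda=mv=\Gamma_q/\Gamma_{q-1}\le\tau$. There are two cases.

- If $r=r_2$, then $N\asymp1$. By (11), $\tau\to0$. Put $\pi'=0$.
- Otherwise $r=r_3$. Then $\kappa>0$ and $N\asymp\Gamma_q(nv)^{-t}v^{ap}$. Since $N\ge\Gamma_q$, this forces $nv\to0$. Hence $\tau\lesssim mv(nv)^{-t}\le m/n$. Put $\pi'=(nv)^pv^{ap}$. Then $\pi'\to0$ and $K\pi'(m/n)^q\asymp N$.

In both cases $\tau\lesssim1$. Define $\pi$ by $K\pi^2=(\lambda/\tau)^{q-1}$, and put $k=K\pi$. Then $\pi\le K^{-1/2}$, and

$$k^2\tau^q=N,\qquad k\tau^{p/2}\asymp\Theta.$$

In particular $k\to\infty$.

**Step 1.** Let $\beta_i$ and $\zeta_i$ be independent Bernoulli variables with means $\pi$ and $\pi'$. Define $\xi_i$ by $m\xi_i=\epsilon\sqrt\tau(\beta_i-\pi)$, and set

$$h=f=\chi_{\mathcal C}+\frac1n\sum_i\zeta_i\phi_i,\qquad g=f+\sum_i(1-\zeta_i)\xi_i\phi_i .$$

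We have $g\ge0$, because $\tau\pi^2\le v\lambda\le\lambda^2$. Next, $E\sum(\zeta_i/n)^p\le v^{(a+\theta)p}$, so Markov's inequality and (15) bound $\|f\|_{s_f,p}$. With probability tending to one, the coefficients of $g-f$ have $\ell_p$ norm of order

$$\epsilon\sqrt\tau\,k^{1/p}/m\asymp\epsilon v^{b+\theta}.$$

The supports have bounded volume, so the integrals are bounded too. Thus (i) holds with $\rho=r$.

**Step 2.** The pairs of counts are i.i.d. over the cells. Let $P_0$ and $P_1$ be the laws of one pair under the two hypotheses. Then

$$P_1(x,y)-P_0(x,y)=(1-\pi')\,\mathsf p_x(nv)\,d_y,\qquad d_y=E\,\mathsf p_y(\lambda+m\xi_1)-\mathsf p_y(\lambda).$$

Since $\mathsf p_x(nv+1)\ge\mathsf p_x(nv)/e$ and $\lambda\lesssim1$,

$$P_0(x,y)\gtrsim\mathsf p_x(nv)\,\frac{\lambda^y+\pi'(m/n)^y}{y!}.$$

Now $E\xi_1=0$, $E(m\xi_1)^2\le\epsilon^2\pi\tau$ and $0\le\lambda+m\xi_1\lesssim\sqrt\tau$. Also $\mathsf p_y''=\mathsf p_{y-2}-2\mathsf p_{y-1}+\mathsf p_y$, where terms with negative index vanish. Taylor's formula gives, for all $y\ge0$,

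$$|d_y|\le\epsilon^2\pi\,C^{y+1}\tau^{y/2}/y!.$$

We bound $K\mathsf h^2(P_0,P_1)$ using (16).

- The terms $y\le q-1$ contribute $\lesssim\epsilon^4K\pi^2(\tau/\lambda)^{q-1}=\epsilon^4$.
- In the first case, the terms $y\ge q$ contribute at most $K\sum_{y\ge q}|d_y|\lesssim\epsilon^2k\tau^{q/2}\asymp\epsilon^2$.
- In the second case, $\tau n/m\lesssim1$, and they contribute

$$\lesssim\frac{\epsilon^4K\pi^2}{\pi'}\sum_{y\ge q}\frac{(C^2\tau n/m)^y}{y!}\lesssim\frac{\epsilon^4k^2\tau^q}{K\pi'(m/n)^q}\asymp\epsilon^4 .$$

This proves (ii). ∎

### 6.4 Proof of Theorem 2 - Quadratic and supremum problems

Here $K=1/v$.

**Quadratic problem.** It remains to obtain $r_2$. Take $v\asymp(nm)^{-1/(4a+1)}$, $u=\epsilon v^{1+a}$ and independent $\xi_i=\pm u$ with fair signs. Set

$$g=\chi_{\mathcal C},\qquad h=f=g+\sum_i\xi_i\phi_i.$$

Condition (i) holds with $\rho=r_2$, by (14) and (15).

Consider one cell. Let $P_\pm=\mathrm{Poi}(n(v\pm u))$ and $\varphi=(P_+-P_-)/(P_++P_-)$. Let $L_\pm$ be the likelihood ratios of $\mathrm{Poi}(m(v\pm u))$ with respect to $\mathrm{Poi}(mv)$. At the counts $(x,y)$, the likelihood ratio of the null with respect to the alternative is

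$$\tfrac12(L_++L_-)(y)+\tfrac12\varphi(x)(L_+-L_-)(y).$$

Under the alternative the two counts are independent, $E\varphi=0$ and $E\varphi^2\le\mathsf h^2(P_+,P_-)\lesssim nu^2/v$. Put $z=mu^2/v\le1$. The second moment of the ratio is

$$\cosh z+E\varphi^2\,\sinh z\le1+Cnmu^4/v^2\le1+C'\epsilon^4/K .$$

Taking the product over the $K$ cells gives (ii).

**Supremum problem.** For $r_1$ take $(n',\beta)=(m,b)$, and for $r_2$ take $(n',\beta)=(n,a)$. Let $v\asymp(\log n'/n')^{1/(2\beta+1)}$. Start from $f=g=\chi_{\mathcal C}$, and add $\epsilon v^{1+\beta}\phi_i$, in one uniformly chosen cell, to $g$ in the first case and to $f$ in the second. Let $h=\chi_{\mathcal C}$. Condition (i) holds with $\rho=v^\beta$. The $\chi^2$ divergence of the counts is

$$K^{-1}\big(\exp(\epsilon^2n'v^{2\beta+1})-1\big)\le v\,(n')^{C\epsilon^2}\to0.$$

For $r_3$, take $v\asymp m^{-1/(2a+1)}$, $g=\chi_{\mathcal C}$ and $h=f=g+\epsilon v^{1+a}\phi_i$ for one fixed cell. Condition (i) holds with $\rho=r_3$. The first sample has the same law under both hypotheses, and the $\chi^2$ divergence for the second is at most $e^{C\epsilon^2}-1$. ∎

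### 6.5 Proof of Lemma 4

Choose a unit dyadic cube $Q$ disjoint from the bounded set. Put $F=2+\int f$ and $\tilde f=(f+2\phi_Q)/F$. Define $G$, $\tilde g$ and $\tilde h$ in the same way. On the event in (i), these densities have bounded norms.

Restriction to $Q$ gives $|1/F-1/G|\lesssim\|\tilde f-\tilde g\|_p$. Restriction to its complement then gives

$$\|f-g\|_p/G\le\|\tilde f-\tilde g\|_p+|1/F-1/G|\,\|f\|_p\lesssim\|\tilde f-\tilde g\|_p .$$

So $\|\tilde f-\tilde g\|_p\gtrsim\rho$.

Add independent Poisson processes with intensities $2n\phi_Q$ and $2m\phi_Q$ to the observations. With probability $1-o(1)$, the two processes now have at least $n$ and $m$ points. Selecting that many at random produces i.i.d. samples from $(\tilde f,\tilde g)$, or from $(\tilde h,\tilde h)$. Hence, over the pairs that arise on the event in (i), the two maximal errors of any test add up to at least $1-3\eta-o(1)$. This exceeds $\gamma$ for large $m$.

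Finally, dilate $\mathbb R^d$ by a large constant $A$. This multiplies $L_p$ distances by $A^{-d\theta}$. It multiplies the norms $\|\cdot\|_{s,p}$ and $\|\cdot\|_\infty$ by at most that factor. Since $\theta>0$, the densities then lie in the balls of radius $R$. ∎

## 7 Appendix. Upper bounds

### 7.1 Proof of Lemma 1

The kernel of $\Pi_V$ is bounded by $C_0/V$, which gives the second inequality. It also shows that $\Pi_Vh$ is a best polynomial approximation in $L_p(Q)$, up to a constant factor.

Whitney's inequality in its averaged form (see [10]) states that

$$\inf_{\deg P<D}\|h-P\|_{L_p(Q)}^p\lesssim\frac1{|Q|}\int_{|y|\le\operatorname{diam}Q}\int_Q|\nabla_y^Dh(x)|^p\,dx\,dy,$$

with suprema in place of integrals when $p=\infty$. Summing over $Q$ (or taking the supremum) gives the first inequality.

On the finite-dimensional space of polynomials of degree less than $D$ on the unit cube, $E_{1/J}$ tends to the identity as $J\to\infty$. Fix $J$ such that $\|P\|_p\le2\|E_{1/J}P\|_p$ on this space. By scaling, $\|\Pi_{Jv}h\|_p\le2\|E_v\Pi_{Jv}h\|_p$. Since $E_v$ is a contraction, the triangle inequality gives the third inequality. ∎

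### 7.2 Proof of Lemma 2

Given the counts, the labels are independent, and those in cell $i$ have a common mean of absolute value $\delta_i$. Put $z_i=\sqrt{T_i}\,\delta_i$. Then $EU_i^{(\ell)}=z_i^\ell$.

Two independent uniform $\ell$-subsets of the points in $i$ share exactly $k\ge1$ elements with probability $\lesssim T_i^{-k}$. The corresponding products of labels then have covariance at most $\delta_i^{2\ell-2k}$. Thus $\operatorname{Var}U_i^{(\ell)}\lesssim1+z_i^{2\ell-2}$.

The test statistic has mean $M$. By Hölder's inequality, its variance is

$$\lesssim\|w\|_2^2+\Big(\sum_iw_i^2z_i^{2\ell}\Big)^{1-1/\ell}\|w\|_2^{2/\ell}\le\|w\|_2^2+M^{2-2/\ell}\|w\|_2^{2/\ell}.$$

Chebyshev's inequality gives the bound on the acceptance probability.

Under $H_0$, the statistic is a homogeneous multilinear polynomial $Z$ of degree $\ell$ in independent fair signs, with $EZ^2\lesssim\|w\|_2^2$. Bonami's inequality [4] states that $\|Z\|_{L_k}\le(k-1)^{\ell/2}\|Z\|_{L_2}$ for $k\ge2$. Markov's inequality, with $k$ a small multiple of $c^{2/\ell}$, gives the bound on the level. ∎

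### 7.3 Proof of Lemma 3

Write $F(Q)=\int_Qf$.

**(a)** List the cubes in (3) with $F(Q)>0$, from the largest to the smallest. Along this list, $\Xi(Q)/(nF(Q))$ is a nonnegative martingale with mean one. By Doob's inequality its maximum $Z$ satisfies $P(Z>x)\le1/x$. So $EZ^\alpha\le1/(1-\alpha)$. Finally, $\hat f_i\le Zf_i^*$.

**(b)** Call a cube $Q$ in (3) *good* for $i$ if $vF(Q)/|Q|\ge2c_1f_i$. The cell $i$ itself is good. Let $Q_i$ be the largest good cube and $V_i$ its volume. By the Poisson lower tail bound,

$$P(\hat f_i<c_1f_i)\le P\big(\Xi(Q_i)<nF(Q_i)/2\big)\le e^{-nF(Q_i)/8}\le e^{-c_1nf_iV_i/(4v)}.\tag{18}$$

Using $e^{-x}\lesssim x^{1-q}$ and $\sum f_i=1$, the cells with $V_i=V_0$ contribute $\lesssim(v/(nV_0))^{q-1}$.

Now let $V_i=V<V_0$. The parent of $Q_i$ is not good. By Lemma 1,

$$\int_i|\Pi_{2^dV}f|\le2C_0c_1f_i=f_i/2,$$

so $f_i\le2\int_i|f-\Pi_{2^dV}f|$. Hölder's inequality and Lemma 1 give

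$$\sum_{i:V_i=V}f_i^p\lesssim v^{p-1}V^{ap}.$$

Using $e^{-x}\lesssim x^{-t}$ in (18), these cells contribute $\lesssim v^{q-1}n^{-t}V^{ap-t}$. Sum over $V$ and apply (8).

**(c)** The first bound is the $L_p$ inequality for the dyadic maximal function.

The second bound is immediate if $V_0=v$, since then $f_i^*=f_i$. Otherwise $v<V_0\asymp v_n$, so $\tau\gtrsim v/(nv_n)$. Let $Q_0(i)$ be the dyadic cube of volume $V_0$ containing $i$. Define $e_i^*$ like $f_i^*$, with $|f-\Pi_{V_0}f|$ in place of $f$. By Lemma 1 and the maximal inequality,

$$f_i^*\le C_0\frac v{V_0}F(Q_0(i))+e_i^*,\qquad\|e^*\|_p\lesssim v^\theta v_n^a=\Big(\frac v{nv_n}\Big)^\theta\lesssim\tau^\theta .$$

The first terms add up to $C_0$ over all cells. By the weak-type maximal inequality, at most $1/\tau$ cells have $f_i^*>\tau$. Hölder's inequality bounds the sum of $e_i^*$ over these cells by $\tau^{-\theta}\|e^*\|_p\lesssim1$. ∎
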